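# A Sherrington–Kirkpatrick model on the nodes of random memristive circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic states of a DC-driven memristive circuit have been associated with a quadratic binary function, whose coupling matrix is the projector on the loop space. For random circuits this function has been compared with the Sherrington–Kirkpatrick (SK) model. We ask whether it is a spin glass when the exact projector is kept, and what its spins are. For any connected circuit with $n$ nodes and $N$ memristors, and any sources, the overlap between memristor configurations concentrates at temperatures $T\gg n/N$. An SK model is nevertheless present. We consider Erdős–Rényi circuits with random polarities, mean degree $d\ge(\log n)^4$ and limiting edge probability below one, driven at a specified, nearly uniform switching voltage. If an explicit function of the nonlinearity parameter is rational with even denominator $m$, a fraction $1/m$ of the *nodes* is frustrated. At temperatures of order $d^{-3/2}$ the free energy per node, after an explicit subtraction, then converges to the Parisi formula. For all other values this term is absent. At fixed edge probability the glass temperature scales as $N^{-3/4}$. We also bound the mean number of local minima, for independent sources with bounded densities, in terms of spanning trees, and show that the zero-field minimization is NP-hard.

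**Keywords:** memristive circuits; spin glasses; spin ice; random graphs

## 1. Introduction

The dynamics of a circuit of memristors depends on its topology through one matrix, the projector $\Omega$ on the loop space [2]. Caravelli [1] associated with this dynamics a quadratic function of binary memory variables, with couplings $\Omega$. Treating the entries of $\Omega$ as Gaussian, he argued that a random circuit of $N$ memristors resembles an SK model with $N$ spins, and estimated its number of stationary points. A corrected Lyapunov function with the same couplings was found in [3,4]. In [3] a replica-symmetric calculation, with the condition $\Omega^2=\Omega$ imposed to first order on a Gaussian ensemble, predicted a glass phase.

The aim of this paper is to determine what survives of this picture for the projector of an actual graph. We find that the memristors are not the spins of the glass, and that there is no glass at fixed temperature when the mean degree diverges. At a particular drive, however, some nodes are left with two nearly equivalent states. These nodes form an SK model at a much lower temperature, and we compute its parameters exactly. Whether such nodes exist is an arithmetic property of the nonlinearity parameter.

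The mechanism is related to spin ice. Charges on a general graph are studied in [5,6], and glasses of residual degrees of freedom in diluted frustrated magnets in [7,8]. The relation between bisections of random graphs and the SK model was proved in [9]. We borrow tools from the enumeration of orientations [10–12] and from the universality theory of spin glasses [13]. To our knowledge, neither the glass described here nor a rigorous low-temperature solution for these couplings has been given before.

Our statements concern the quadratic functions and their Gibbs measures. We do not assume that the circuit dynamics samples these measures or reaches a global minimum. The longer proofs are in the Appendices.

## Memristive circuits

Let $G$ be a connected simple graph with $n$ nodes and a memristor on each of its $N$ edges. The memory variables $w\in[0,1]^N$ obey [2]

$$\dot w=\alpha w-\tfrac1\beta\,(I+\xi\,\Omega\,\mathrm{diag}(w))^{-1}\Omega S ,$$

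where $S$ is the vector of sources, $\alpha,\beta>0$, and $\xi=(R_{\rm off}-R_{\rm on})/R_{\rm on}>0$. For $W\in\{0,1\}^N$, the asymptotic functions of [1] and [3] are respectively

$$L_a=-\sum_e\Big(\frac\alpha2+\frac{\alpha\xi}3\Omega_{ee}-\frac{(\Omega S)_e}\beta\Big)W_e-\alpha\xi\sum_{e\ne f}\Omega_{ef}W_eW_f,$$

$$L_b=-\frac\alpha3\,\mathbf 1\cdot W-\frac{\alpha\xi}4\,W^T\Omega W+\frac1{2\beta}\,W\cdot\Omega S .$$

Each memristor has a polarity, which directs its edge. Let $B$ be the incidence matrix, with $+1$ at the tail and $-1$ at the head. Let $\Lambda=BB^T$ be the Laplacian and $\Lambda^+$ its pseudoinverse. Then

$$P=I-\Omega=B^T\Lambda^+B$$

is a projector of rank $n-1$. Its diagonal entries $r_e=P_{ee}$ are the effective resistances, and $\sum_er_e=n-1$.

Using $W_e^2=W_e$, both functions take the form

$$H(W)=\|P(W-c)\|^2+W\cdot\Omega(\hat S-2c),\qquad c=\kappa\mathbf 1+\theta r, \tag{1}$$

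up to an additive constant. So does the zero-field Ising function of $\sigma=2W-\mathbf 1$:

| $H$, up to a constant | $\kappa$ | $\theta$ | $\hat S$ |
|---|---|---|---|
| $L_a/(\alpha\xi)$ | $\frac16+\frac1{4\xi}$ | $\frac13$ | $S/(\alpha\beta\xi)$ |
| $4L_b/(\alpha\xi)$ | $\frac12+\frac2{3\xi}$ | $0$ | $2S/(\alpha\beta\xi)$ |
| $-\frac14\sigma^T\Omega\sigma$ | $\frac12$ | $0$ | $\mathbf 1$ |

We study (1) for arbitrary fixed real $\kappa$ and $\theta$. We write $Z(T)=\sum_We^{-H(W)/T}$, and $\mu$ for the Gibbs measure. The overlap of two configurations is $Q=\sigma\cdot\sigma'/N$. A local minimum is a configuration whose energy is not lowered by flipping one memristor.

### Complexity at ordinary temperatures

A first difficulty for the SK analogy is that

$$\sum_{e\neq f}\Omega_{ef}^2=\sum_er_e(1-r_e)\le n-1 .$$

The corresponding sum for $N$ SK spins is of order $N$. The following result makes the consequences precise. Let $h(w)=-w\log w-(1-w)\log(1-w)$.

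**Theorem 1.** *Let $G$ be any connected circuit.*

*(a) For any sources and any $T>0$, let $w^*$ minimize the strictly convex function $\mathcal F(w)=H(w)-T\sum_eh(w_e)$ on $[0,1]^N$. Then*

$$0\le -T\log Z-\mathcal F(w^*)\le\frac{n-1}4 .$$

*With $Q^*=\frac1N\sum_e(2w^*_e-1)^2$, every $\varepsilon>0$ satisfies*

$$\mu^{\otimes2}\big(|Q-Q^*|\ge\varepsilon\big)\le2\exp\Big(\frac n{2T}-\frac{N\varepsilon^2}2\Big).$$

*(b) Suppose that the $\hat S_e$ are independent, with densities bounded by $\rho$. Then the expected number of local minima is at most*

$$t(G)\,(2e^{2\rho})^{n-1}\le(4e^{2\rho}N/n)^n,$$

*where $t(G)$ is the number of spanning trees.*

Part (a) is an instance of the mean-field principle for interactions of small Frobenius norm [14]. It excludes a glass phase at any fixed temperature when $N/n\to\infty$. Part (b) is a rigorous topological counterpart of the Kac–Rice estimate in [1]. For dense circuits and fixed $\rho$ it gives $\exp O(\sqrt N\log N)$ local minima, which is subexponential in the number of memristors.

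## 2. Frustrated nodes and the SK model

We now take $G$ to be the Erdős–Rényi graph $G(n,p)$, with independent uniform polarities. Throughout this section,

$$d=np\ge(\log n)^4,\qquad p\to p_0\in[0,1). \tag{2}$$

This includes the fixed edge probabilities used in [1].

We choose the *switching drive* $\hat S=2c$. It is uniform if $\theta=0$, and uniform up to $O(1/d)$ in general. The choice is natural. Under a uniform drive $\hat S=s_0\mathbf 1$ with fixed $s_0\neq2\kappa$, the function $H$ has, with high probability, only one local minimum (Appendix B.1). This minimum is $W=0$ above $2\kappa$, and $W=\mathbf 1$ below it.

At the switching drive the energy depends only on the integer *charges* $q=BW$ of the nodes:

$$H(W)=\mathcal H(q):=(q-a)^T\Lambda^+(q-a),\qquad a=Bc. \tag{3}$$

Let $d_v$ be the degree of $v$, and let $b=B\mathbf 1$ be the vector of out-degrees minus in-degrees. To leading order, $\mathcal H(q)$ equals $\|q-\kappa b\|^2/d$. At low temperature each charge therefore takes the integer value closest to $\kappa b_v$.

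There is a tie on the set of *frustrated nodes*

$$F=\{v:\ \kappa b_v\in\tfrac12+\mathbb Z\}.$$

The ties are resolved by the next term of $\Lambda^+$, which contains the adjacency matrix. For $\kappa=\frac12$ the frustrated nodes are those of odd degree.

To state the result, let $H_{\min}=\min_WH$, and define

$$\Sigma=N\log2-\frac n2\log\frac{\pi d}2-2\Big(\kappa-\frac12\Big)^2n,$$

$$\Phi_n(T)=\frac1n\Big[\log\sum_We^{-(H(W)-H_{\min})/T}-\Sigma\Big].$$

The first two terms of $\Sigma$ are Pauling's ice entropy at large degree. Let $U\in(-\frac12,\frac12]$ be uniformly distributed on the closure of $\kappa\mathbb Z$ modulo $1$.

We also need the SK free energy in a Gaussian random field,

$$\mathcal P(\gamma)=\lim_{M\to\infty}\frac1M\log\sum_{\tau\in\{\pm1\}^M}\exp\gamma\Big(\frac J{\sqrt M}\sum_{u<v}g_{uv}\tau_u\tau_v+\Delta\sum_vg_v\tau_v\Big).$$

Here all the $g$'s are independent standard Gaussians. The limit exists in probability and is given by the Parisi formula [15,16]. We put $e_*=\lim_{\gamma\to\infty}\mathcal P(\gamma)/\gamma$.

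**Theorem 2.** *Assume (2), independent uniform polarities and $\hat S=2c$. Fix $\gamma>0$. The following hold in probability as $n\to\infty$.*

*(i) At temperatures of order $1/d$,*

$$\Phi_n\Big(\frac1{\gamma d}\Big)\to\mathbb E\log\sum_{j\in\mathbb Z}e^{-\gamma[(j-U)^2-U^2]} .$$

*(ii) Suppose that $\kappa$ is rational, with even denominator $m$ in lowest terms. Set*

$$J^2=\frac{1-p_0}{4m},\qquad \Delta^2=(1-p_0)\frac{(m-1)(m-2)}{12m^2}+4\theta^2 .$$

*Then $|F|/n\to1/m$, and*

$$\Phi_n\Big(\frac1{\gamma d^{3/2}}\Big)\to\frac{\mathcal P(\gamma)-\gamma e_*}m,$$

$$H_{\min}=\sum_v\frac{\mathrm{dist}(\kappa b_v,\mathbb Z)^2}{d_v}-\frac{n}{m\,d^{3/2}}\big(e_*+o(1)\big).$$

*In the intermediate range $d^{-3/2}\ll T\ll d^{-1}$, $\Phi_n(T)\to(\log2)/m$.*

*(iii) For every other $\kappa$, $\Phi_n(T)\to0$ whenever $Td\to0$.*

*(iv) For every $\kappa$ there are at least $e^{\Sigma-o(n)}$ ground states. The overlap $Q$ tends to $0$ under $\mu^{\otimes2}$, uniformly in $T>0$.*

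The limit in (i) is that of independent nodes, and it is analytic in $\gamma$. The limit in (ii) has a glass phase, in the sense that its Parisi formula breaks replica symmetry.

If $\Delta=0$, this happens exactly for $\gamma J>1$ [17]. If $\Delta>0$, Chen [16, Theorem 1] proved that it happens exactly when

$$\gamma^2J^2\,\mathbb E\cosh^{-4}\!\big(\gamma z\sqrt{J^2\varrho+\Delta^2}\big)>1,\qquad \varrho=\mathbb E\tanh^2\!\big(\gamma z\sqrt{J^2\varrho+\Delta^2}\big),$$

where $z$ is a standard Gaussian. This condition fails for $\gamma J\le1$. It holds for all large $\gamma$, since its left side is then at least a constant times $\gamma$.

The glass temperature is thus of order $d^{-3/2}$. At fixed $p$ we have $d\sim\sqrt{2pN}$, so this order is $N^{-3/4}$. By (iv), the transition cannot be seen in the limiting overlap of the memristors.

For $L_a$ we have $\kappa=(2\xi+3)/(12\xi)$. Every integer $\xi$ therefore gives a glass, and no irrational $\xi$ does. The values $\xi=10$ and $p=0.7$ used in [1] give $m=120$, $J=0.025$ and $\Delta\approx0.685$.

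## An application: the loop Hamiltonian in zero field

For the Hamiltonian $-\sigma^T\Omega\sigma$ we have $m=2$ and $\Delta=0$. Taking the factor $4$ of the table into account, the glass temperature is

$$T_c=\sqrt{2(1-p_0)}\;d^{-3/2}.$$

Under (2), Theorem 2 also gives

$$\max_\sigma\sigma^T\Omega\sigma=N-\sum_{v:\ d_v\text{ odd}}\frac1{d_v}+\Big(P_*\sqrt{\frac{1-p_0}2}+o(1)\Big)\frac n{d^{3/2}},$$

where $P_*\approx0.763$ is the SK ground-state constant. The Parisi constant thus enters the optimum, but only in its third term.

The same mechanism determines the worst-case difficulty of this optimization.

**Proposition 3.** *Given a graph, it is NP-hard to compute $\max_\sigma\sigma^T\Omega\sigma$.*

*Proof.* Minimum bisection is NP-hard for cubic graphs [18]. Let $\Gamma$ be cubic on $k$ nodes, and take $n=100k+1$. Obtain $G$ by deleting the edges of $\Gamma$ from the complete graph on $n$ nodes. The odd-degree nodes of $G$ are exactly the nodes of $\Gamma$.

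Put $y=B\sigma$, so that $\sigma^T\Omega\sigma=N-y^T\Lambda^+y$. On $\mathbf 1^\perp$ we have $\Lambda=nI-\Lambda_\Gamma$, with $0\preceq\Lambda_\Gamma\preceq6I$. Hence

$$0\le y^T\Lambda^+y-\frac{\|y\|^2}n-\frac{y^T\Lambda_\Gamma y}{n^2}\le\frac{36\|y\|^2}{n^2(n-6)} .$$

Parity gives $\|y\|^2\ge k$. Equality holds exactly when $y$ vanishes outside $\Gamma$ and is a $\pm1$ bisection of $\Gamma$. In that case

$$y^T\Lambda^+y=\frac kn+\frac{4\,\mathrm{cut}(y)+\epsilon}{n^2}<\frac{k+1}n,\qquad 0\le\epsilon<1 .$$

Every other $y$ gives at least $(k+1)/n$.

Finally, every bisection occurs. Orient the edges between $\Gamma$ and one outside node according to $y$. The remaining graph has even degrees, so it can be given an Eulerian orientation. The optimum therefore determines the minimum bisection. ∎

## Concluding remarks

We have shown that the SK model suggested in [1] does occur in the energy function of a random circuit, but with different spins and at a different temperature. The spins are the charges of the frustrated nodes. The memristors remain disordered around them and supply an ice entropy.

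The results have some limitations. Theorem 2 requires the switching drive and a growing degree. Its arithmetic dichotomy is a limit at fixed $\kappa$, so small circuits should not be expected to resolve a large denominator. We determine the free energy and the minimum, but we have not proved that the overlap of the node spins converges to the Parisi measure. That question, and the case of bounded degree, are left open.

## Appendix A. Proof of Theorem 1

### A.1 Comparison with a product measure

The minimizer $w^*$ is interior, so $\partial_eH(w^*)=Th'(w_e^*)$. Let $\nu$ be the product measure on $\{0,1\}^N$ with mean $w^*$. Then

$$\log\nu(W)=-\sum_e\big[h(w^*_e)+h'(w_e^*)(W_e-w_e^*)\big].$$

Expanding the quadratic $H$ around $w^*$ gives

$$e^{-H(W)/T}=e^{-\mathcal F(w^*)/T}\,\nu(W)\,e^{-\|P(W-w^*)\|^2/T}.$$

Moreover,

$$\mathbb E_\nu\|P(W-w^*)\|^2=\sum_er_ew_e^*(1-w_e^*)\le\frac{n-1}4 .$$

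By Jensen's inequality, the $\nu$-mean of the last exponential lies between $e^{-(n-1)/4T}$ and $1$. This proves the bounds on $Z$, and also $\mu\le e^{(n-1)/4T}\nu$. Hoeffding's inequality under $\nu^{\otimes2}$ gives the overlap bound.

### A.2 Local minima

Flipping $W_e$ changes $H$ by $(1-2W_e)\partial_eH(W)+r_e$. The gradient has the form

$$f(\phi)=\hat S-2c+B^T\phi,$$

for a potential $\phi$ that vanishes at a fixed root. If $W$ is a local minimum, the polyhedron

$$\{\phi:\ (1-2W_e)f_e(\phi)\ge-r_e\ \text{ for all }e\}$$

is therefore nonempty. Its constraint matrix has full column rank, so it has a vertex. At this vertex the constraints on some spanning tree $\mathcal T$ are tight.

Fix $\mathcal T$ and the values of $W$ on $\mathcal T$. The vertex $\phi$ is then determined by the sources on $\mathcal T$. Each other edge admits two values of $W_e$ if $|f_e(\phi)|\le r_e$, and one value otherwise. Conditionally on the sources on $\mathcal T$, these events are independent, with probabilities at most $2\rho r_e$. The expected number of completions is at most

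$$\prod_e(1+2\rho r_e)\le e^{2\rho(n-1)}.$$

Sum over the $2^{n-1}t(G)$ choices. The second bound follows from $t(G)\le\prod_vd_v\le(2N/n)^n$. ∎

## Appendix B. From memristors to charges

Below, $C$ denotes constants independent of $n$. We work on an event whose probability tends to one.

### B.1 Estimates on the graph

Let $A$ be the adjacency matrix, $\bar A=A-\mathbb EA$, and $\bar D=\mathrm{diag}(d_v-\mathbb Ed_v)$. With high probability,

$$\max_v|d_v-d|+\|b\|_\infty\le C\sqrt{d\log n},\qquad\|b\|^2=(1+o(1))nd,\qquad\|\bar A\|\le C\sqrt d .$$

The first estimate is Bernstein's inequality. For the second, conditionally on the undirected graph, $\|b\|^2$ has mean $2N$ and variance at most $2\sum_v d_v^2$. The third holds whenever $d\geq\log n$ [19, Theorem 5.2].

On $\mathbf 1^\perp$ we have $\Lambda=dI+\bar D-\bar A$. Hence all nonzero eigenvalues of $\Lambda$ are $(1+o(1))d$, and $G$ is connected. Expanding the inverse gives, for $x\perp\mathbf 1$,

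$$x^T\Lambda^+x=\sum_v\frac{x_v^2}{d_v}+\frac{x^T\bar Ax}{d^2}+O\Big(\frac{\log n}{d^2}\Big)\|x\|^2. \tag{4}$$

In particular $r_e=2/d+O(d^{-3/2}\sqrt{\log n})$. The $r_e$ do not depend on the polarities. Hoeffding's inequality applied to $B(r-\frac2d\mathbf 1)$ therefore gives

$$a_v=\kappa b_v+\frac{2\theta}db_v+O\Big(\frac{\log n}d\Big)\quad\text{uniformly in }v. \tag{5}$$

For $x\perp\mathbf 1$ we have $\Lambda^+x=\int_0^\infty e^{-t\Lambda}x\,dt$, and

$$\|e^{-t\Lambda}x\|_\infty\le\min(1,\sqrt n\,e^{-td/2})\,\|x\|_\infty .$$

Thus $\|\Lambda^+x\|_\infty\le Cd^{-1}\log n\,\|x\|_\infty$. With $y^0=a-b/2$, assumption (2) now yields

$$\|\Lambda^+b\|_\infty+\|\Lambda^+y^0\|_\infty=o(1),\qquad (y^0)^T\Lambda^+y^0=(\kappa-\tfrac12)^2n+o(n). \tag{6}$$

We can now justify the remark on uniform drives. By (6), $\|P\mathbf 1\|_\infty=o(1)$. So for $\hat S=s_0\mathbf 1$,

$$\partial_eH=2(PW)_e+s_0-2\kappa+o(1).$$

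Suppose that $s_0>2\kappa$, and sum the conditions $\partial_eH\le r_e$ of a local minimum over the edges with $W_e=1$. This gives

$$2\|PW\|^2+(s_0-2\kappa-o(1))\sum_eW_e\le0,$$

so $W=0$. For $s_0<2\kappa$, apply the same argument to $\mathbf 1-W$.

### B.2 The number of configurations with given charges

Let $\mathcal L=\{q\in\mathbb Z^n:\sum_vq_v=0\}$. For $q\in\mathcal L$, put $x=q-a$ and $\mathcal N(q)=\#\{W:BW=q\}$. Much sharper counts are known for sufficiently dense graphs [10]. We give a short proof of the estimate we need under (2).

**Lemma 4.** *(a) Uniformly in $q\in\mathcal L$,*

$$\log\mathcal N(q)\le\Sigma+o(n)+C\sqrt{n\mathcal H(q)}.$$

*(b) Fix $C_0$. Uniformly over $q\in\mathcal L$ with $\mathcal H(q)\le C_0n/d$ and $\|\Lambda^+x\|_\infty\le d^{-1/2}$,*

$$\log\mathcal N(q)\ge\Sigma-o(n).$$

*Proof of (a).* Put $\lambda=4\Lambda^+y^0$ and $t=B^T\lambda$, so that $\|t\|_\infty=o(1)$. With independent uniform angles $\vartheta_v$,

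$$\mathcal N(q)e^{\lambda\cdot q}=\mathbb E\Big[e^{-iq\cdot\vartheta}\prod_e\big(1+e^{t_e+i(B^T\vartheta)_e}\big)\Big].$$

For real $t$ and $s$,

$$|1+e^{t+is}|\le(1+e^t)\exp\Big(-\frac{1-\cos s}{4\cosh^2(t/2)}\Big).$$

Let $\bar z=\frac1n\sum_ve^{i\vartheta_v}$. The spectral gap gives

$$\sum_e\big(1-\cos(B^T\vartheta)_e\big)\ge(1-o(1))\frac{dn}2(1-|\bar z|^2).$$

Therefore, for some $k=(1-o(1))d/4$,

$$\mathcal N(q)\le e^{-\lambda\cdot q}\prod_e(1+e^{t_e})\;\mathbb E\,e^{-kn(1-|\bar z|^2)/2}.$$

Linearize $|\bar z|^2$ with a planar Gaussian integral. The last expectation becomes

$$kn\int_0^\infty u\,\big[e^{-k(1-u)^2/2}\psi(ku)\big]^n\,du,\qquad\psi(s)=e^{-s}I_0(s),$$

where $I_0$ is the modified Bessel function. We have $\psi\le1$, and $\psi(s)\sim(2\pi s)^{-1/2}$ as $s\to\infty$. Splitting at $u=1-k^{-1/4}$ shows that the bracket is at most $(1+o(1))(2\pi k)^{-1/2}$. Use this bound for $n-1$ factors and integrate the remaining one. The expectation is then at most $(\pi d/2)^{-n/2}e^{o(n)}$.

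Finally, $\log(1+e^t)\le\log2+t/2+t^2/8$ gives

$$\sum_e\log(1+e^{t_e})-\lambda\cdot q\le N\log2-2(y^0)^T\Lambda^+y^0-4(y^0)^T\Lambda^+x .$$

Cauchy–Schwarz and (6) complete the proof.

*Proof of (b).* Keep the direction of $e$ if $W_e=1$, and reverse it otherwise. Then $\mathcal N(q)$ counts the orientations with out-degrees $k_v=q_v+(d_v-b_v)/2$. Gurvits's coefficient inequality [11], in the form [12, Theorem 1.4], states that this number is at least

$$\prod_v\binom{d_v}{k_v}\Big(\frac{k_v}{d_v}\Big)^{k_v}\Big(1-\frac{k_v}{d_v}\Big)^{d_v-k_v}\;\inf_{z>0}\frac{\prod_{uv\in G}(z_u+z_v)}{\prod_vz_v^{k_v}} .$$

Put $y=y^0+x$ and $w=\frac12\mathbf 1+B^T\Lambda^+y$. Then $Bw=q$, and $w_e=\frac12+o(1)$ uniformly.

Each $k_v$ is the sum of $w_e$ over edges leaving $v$ and of $1-w_e$ over edges entering $v$. Hence $k_v/d_v=\frac12+o(1)$. By Stirling's formula, each factor of the first product is $(1+o(1))\sqrt{2/(\pi d)}$.

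For an edge $e$ from $u$ to $v$, the weighted arithmetic–geometric mean inequality gives

$$z_u+z_v\ge e^{h(w_e)}z_u^{w_e}z_v^{1-w_e}.$$

The logarithm of the infimum is therefore at least

$$\sum_eh(w_e)=N\log2-(2+o(1))\,y^T\Lambda^+y .$$

By (6) and the bound on $\mathcal H(q)$, we have $y^T\Lambda^+y=(\kappa-\frac12)^2n+o(n)$. ∎

### B.3 The Coulomb gas

Let $Y(T)=\sum_{q\in\mathcal L}e^{-\mathcal H(q)/T}$, and let $\langle\cdot\rangle_T$ denote the corresponding average.

**Lemma 5.** *Fix $\gamma_0>0$ and put $T_0=1/(\gamma_0d)$. Uniformly for $0<T\le T_0$,*

$$\log Z(T)=\Sigma+\log Y(T)+o(n).$$

*Moreover $H_{\min}=\min_{\mathcal L}\mathcal H$, and $H$ has at least $e^{\Sigma-o(n)}$ minimizers.*

*Proof.* Since $\sum_va_v=0$, some $q\in\mathcal L$ has $\|x\|_\infty\le1$. Also $\mathcal H(q)=(1+o(1))\|x\|^2/d$ on $\mathcal L$. Hence

$$\log Y(2T_0)\ge-Cn,\qquad\log Y(4T_0)\le Cn .$$

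Convexity of $\log Y$ in $1/T$, and monotonicity of the mean energy, give

$$\langle\mathcal H\rangle_T\le Cn/d\qquad\text{for all }T\le2T_0. \tag{7}$$

For the upper bound, use $\sqrt{n\mathcal H}\le n/\sqrt d+\sqrt d\,\mathcal H$ in Lemma 4(a). This gives

$$Z(T)\le e^{\Sigma+o(n)}\,Y(T'),\qquad 1/T'=1/T-C\sqrt d .$$

By (7), $\log Y(T')-\log Y(T)\le Cn/\sqrt d$.

For the lower bound, put $\phi=\Lambda^+x$. Moving one unit of charge from $u$ to $v$ changes $\mathcal H$ by at most $-2(\phi_u-\phi_v)+4/d$. If $\phi_u-\phi_v>d^{-1/2}$, the move lowers the energy by at least $d^{-1/2}$. The move is injective, so this event has probability at most $e^{-\gamma_0\sqrt d}$.

Since $\sum_v\phi_v=0$, a union bound gives $\|\phi\|_\infty\le d^{-1/2}$ with probability $1-o(1)$. Together with (7) and Markov's inequality, this shows that at least half of the weight of $Y$ satisfies the hypotheses of Lemma 4(b), for a suitable $C_0$. The lower bound follows.

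A minimizer of $\mathcal H$ admits no energy-lowering move, so it also satisfies these hypotheses. This proves the last assertions. ∎

## Appendix C. Proof of Theorem 2

We use the following fact twice. Suppose that energies $E$ satisfy $\frac1n\log\sum e^{-\gamma E}\to y(\gamma)$ for every $\gamma>0$. Then

$$\frac{E_{\min}}n\to-\lim_{\gamma\to\infty}\frac{y(\gamma)}\gamma. \tag{8}$$

Indeed, for $\gamma>1$,

$$e^{-\gamma E_{\min}}\le\sum e^{-\gamma E}\le e^{-(\gamma-1)E_{\min}}\sum e^{-E}.$$

### C.1 Independent nodes: parts (i), (iii) and (iv)

Put $X_{uv}=1$ if there is an edge from $u$ to $v$, $X_{uv}=-1$ if there is one from $v$ to $u$, and $X_{uv}=0$ otherwise. Then $b_u=\sum_vX_{uv}$. The variables $X_{uv}$ with $u<v$ are independent, with characteristic function

$$\chi(t)=1-p+p\cos t .$$

For fixed $t\notin2\pi\mathbb Z$, assumption (2) gives $|\chi(t)|\le e^{-c_tp}$ with $c_t>0$. For $u\ne v$ it follows that

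$$|\mathbb Ee^{it(b_u-b_v)}|\le|\chi(t)|^{n-2}\to0 .$$

Hence $\frac1n\sum_ve^{itb_v}\to0$ in probability. The empirical law of $\kappa b_v$ modulo $1$ therefore converges to the law of $U$. By (5), so does that of $a_v$.

Let $g(t)=\sum_{j\in\mathbb Z}e^{-\gamma(j-t)^2}$. We claim that

$$\frac1n\log\sum_{q\in\mathcal L}e^{-\gamma\|x\|^2}\to y(\gamma):=\mathbb E\log g(U).$$

The upper bound follows by dropping the constraint $\sum_v q_v=0$.

For the lower bound, draw the $q_v$ independently with probabilities $e^{-\gamma x_v^2}/g(a_v)$. The mean of $x_v$ is a continuous, odd, periodic function of $a_v$. Since $U$ is symmetric modulo $1$, these means sum to $o(n)$. With probability at least one half, we thus have

$$\Big|\sum_vq_v\Big|=o(n),\qquad\|x\|^2\le Cn .$$

Shift the first $|\sum_vq_v|$ coordinates by one unit so as to reach $\mathcal L$. This map is at most $(2n+1)$-to-one, and it changes $\|x\|^2$ by $o(n)$. The claim follows.

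Since $d\,\mathcal H=(1+o(1))\|x\|^2$ and $y$ is continuous, we obtain $\frac1n\log Y(1/(\gamma d))\to y(\gamma)$. By (8), $dH_{\min}/n\to\mathbb EU^2$. Lemma 5 now proves (i).

As $\gamma\to\infty$, the limit in (i) tends to $\Pr(U=\frac12)\log2$. This probability is zero unless $\kappa$ has an even denominator. The function $\Phi_n$ is increasing in $T$, and it is at least $-o(1)$ by Lemma 5. This proves (iii).

The number of ground states in Lemma 5 gives, at every temperature,

$$\mu(W)\le e^{-\Sigma+o(n)}\le2^{-N}e^{Cn\log d}.$$

Hence $\mu^{\otimes2}(|Q|\ge\varepsilon)\le2e^{Cn\log d-N\varepsilon^2/2}$. Since $N\sim nd/2$, this proves (iv).

### C.2 Reduction to the frustrated nodes

From now on $m$ is even and $1/T=\gamma d^{3/2}$. For $v\notin F$, let $\eta_v$ be the nearest integer to $\kappa b_v$, minus $\kappa b_v$. Put $\eta_v=0$ on $F$. The equidistribution above gives

$$\frac{|F|}n\to\frac1m,\qquad\frac1n\sum_v\eta_v\to0,\qquad\frac{\|\eta\|^2}n\to\frac1m\sum_{|j|<m/2}\frac{j^2}{m^2}=\frac{(m-1)(m-2)}{12m^2}. \tag{9}$$

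Extend $\tau\in\{\pm1\}^F$ by zero outside $F$, and put

$$s(\tau)=\eta+\tau/2,\qquad q(\tau)=\kappa b+s(\tau)\in\mathbb Z^n .$$

For any $q\in\mathbb Z^n$, let $\hat H(q)$ be the sum of the first two terms on the right of (4), evaluated at $x=q-a$. Substituting (5) gives, uniformly in $\tau$,

$$\hat H(q(\tau))=E_0+d^{-3/2}K(s(\tau))+O\Big(\frac{n\log n}{d^2}\Big), \tag{10}$$

where

$$E_0=\sum_v\frac{\mathrm{dist}(\kappa b_v,\mathbb Z)^2}{d_v},\qquad K(s)=\frac{s^T\bar As-4\theta\,b\cdot s}{\sqrt d}.$$

After division by $T$, the error in (10) is $o(n)$. The estimates of B.1 also give

$$|K(s)-K(s')|\le C\sqrt n\,\|s-s'\|\qquad\text{for }s,s'\in[-1,1]^n. \tag{11}$$

*Upper bound.* Given $q\in\mathcal L$, let $q(\tau)$ be the nearest vector of the above form, and put $\ell=q-q(\tau)$. Outside $F$ we have $|s_v|\le\frac12-\frac1m$, and on $F$ we have $s_v\ell_v\ge0$. In both cases

$$(s_v+\ell_v)^2-s_v^2\ge2\ell_v^2/m .$$

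Since $\|a-\kappa b\|_\infty=o(1)$, the diagonal part of $\hat H$ increases by at least $\|\ell\|^2/(2md)$ in passing from $q(\tau)$ to $q$. The other part changes by at most $Cd^{-3/2}(\sqrt n\|\ell\|+\|\ell\|^2)$. Using (4) and the arithmetic–geometric mean inequality, we obtain

$$\mathcal H(q)\ge\hat H(q(\tau))+\frac{\|\ell\|^2}{4md}-\frac{Cn\log n}{d^2}.$$

Now $\sum_{\ell\in\mathbb Z^n}e^{-\gamma\sqrt d\,\|\ell\|^2/4m}=e^{o(n)}$. Therefore

$$e^{E_0/T}\,Y(T)\le e^{o(n)}\sum_\tau e^{-\gamma K(s(\tau))}. \tag{12}$$

*Lower bound.* Fix any sequence $\varepsilon_n\to0$, and suppose that $|\sum_v\tau_v|\le\varepsilon_nn$. By (9), the integer $\sum_vq_v(\tau)$ is $o(n)$, and each sign occurs in $\tau$ about $n/2m$ times.

Flipping one spin changes this integer by one. We can therefore reach $\mathcal L$ with $o(n)$ flips. Each resulting vector has $e^{o(n)}$ preimages, and $K$ changes by $o(n)$ because of (11). Hence

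$$e^{E_0/T}\,Y(T)\ge e^{-o(n)}\sum_{|\sum_v\tau_v|\le\varepsilon_nn}e^{-\gamma K(s(\tau))}. \tag{13}$$

### C.3 Separating the frustrated set from its couplings

The set $F$ and the matrix $\bar A$ are functions of the same graph. To separate them, let $V_0$ consist of the first $\lceil n/\sqrt d\rceil$ nodes, and let $V_1$ be its complement. Define

$$K_1(s)=\frac1{\sqrt d}\sum_{\substack{u<v\\u,v\in V_1}}\big[2\bar A_{uv}s_us_v-4\theta X_{uv}(s_u-s_v)\big].$$

By (11), setting $s$ to zero on $V_0$ changes $K$ by $o(n)$. The remaining difference from $K_1$ is at most

$$Cd^{-1/2}\sum_{v\in V_1}\Big|\sum_{u\in V_0}X_{vu}\Big|,$$

whose expectation is at most $Cn\sqrt{|V_0|/n}=o(n)$. Thus $\sup_s|K-K_1|=o(n)$ in probability. The spins in $V_0$ contribute only $o(n)$ to the entropy.

Put $F_1=F\cap V_1$. It suffices to prove that

$$\frac1n\log\sum_{\tau\in\{\pm1\}^{F_1}}e^{-\gamma K_1(s(\tau))}\to\frac{\mathcal P(\gamma)}m, \tag{14}$$

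both with and without the restriction $|\sum_{v\in F_1}\tau_v|\le n^{2/3}$.

On $V_1$, both $F_1$ and $\eta$ are determined by the residues $b_v\bmod m$. The sums $\sum_{u\in V_0}X_{vu}$, for $v\in V_1$, are independent of each other and of all the edges inside $V_1$. Modulo $m$, their nontrivial Fourier coefficients have modulus

$$|\chi(2\pi j/m)|^{|V_0|}\le e^{-c_1\sqrt d}$$

for some $c_1>0$. Up to a total variation error $nme^{-c_1\sqrt d}\to0$, we may therefore take the residues to be independent, uniform, and independent of the edges inside $V_1$. We condition on these residues. The limits (9) hold for them by the law of large numbers.

### C.4 The Gaussian limit

We now use Lindeberg's replacement method, as in [13]. The pairs $(\bar A_{uv},X_{uv})$ are independent and centered. They have covariance $\mathrm{diag}(p(1-p),p)$, and third absolute moments $O(p)$.

Let $f$ be the left side of (14), with or without the restriction. Its derivatives of order $j\le3$ with respect to one pair are Gibbs cumulants divided by $n$. They are therefore $O(n^{-1}d^{-j/2})$, uniformly in the disorder.

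Let $\varphi$ be a test function with three bounded derivatives. Replacing the pairs one at a time by Gaussians with the same covariance changes $\mathbb E\varphi(f)$ by

$$O(n^2\cdot p\cdot n^{-1}d^{-3/2})=O(d^{-1/2}).$$

It thus suffices to prove (14) for Gaussian pairs.

In that case, substituting $s=\eta+\tau/2$ gives

$$K_1=\frac{\sqrt{1-p}}{2\sqrt n}\sum_{\substack{u<v\\u,v\in F_1}}g_{uv}\tau_u\tau_v+\sum_{v\in F_1}\zeta_v\tau_v+K_0,$$

$$\zeta_v=\frac1{\sqrt d}\sum_{u\in V_1}\big(\bar A_{vu}\eta_u-2\theta X_{vu}\big).$$

The constant $K_0$ is a centered Gaussian of variance $O(n)$, and it can be discarded.

Since $\eta$ vanishes on $F_1$, the fields $\zeta_v$ are independent of the couplings $g_{uv}$. By (9), their common variance tends to $\Delta^2$. Two distinct fields have covariance $-4\theta^2/n$.

Add to all the fields one common independent Gaussian of variance $4\theta^2/n$. This makes them independent, and it changes $K_1$ by $O(\sqrt n)$ in probability, uniformly in $\tau$.

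We have obtained an SK model with $M=|F_1|\sim n/m$ spins, whose coupling and field strengths tend to $J$ and $\Delta$. With high probability, its free energy per spin is Lipschitz in these two parameters. This proves (14) without the restriction.

The law of this model is invariant under changing the sign of any spin. A Gibbs sample, averaged over the disorder, is therefore uniform on $\{\pm1\}^{F_1}$. The restriction $|\sum_v\tau_v|\le n^{2/3}$ then has Gibbs probability tending to one, which proves the restricted version of (14).

Combining (12)–(14), we find

$$\frac1n\log\big(e^{E_0/T}Y(T)\big)\to\frac{\mathcal P(\gamma)}m\qquad\text{for every }\gamma>0 .$$

Applying (8) to $E=d^{3/2}(\mathcal H-E_0)$ gives the formula for $H_{\min}$. Lemma 5 then gives the limit of $\Phi_n$ in (ii).

Finally, this limit tends to $(\log2)/m$ as $\gamma\to0$, and the limit in (i) tends to the same value as $\gamma\to\infty$. Monotonicity of $\Phi_n$ gives the intermediate range. ∎

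## References

1. F. Caravelli, Asymptotic behavior of memristive circuits, arXiv:1712.07046.
2. F. Caravelli, F. L. Traversa, M. Di Ventra, The complex dynamics of memristive circuits: analytical results and universal slow relaxation, Phys. Rev. E 95, 022140 (2017).
3. F. Caravelli, F. C. Sheldon, Phases of memristive circuits via an interacting disorder approach, arXiv:2009.00114.
4. F. C. Sheldon, F. Caravelli, C. Coffrin, Fully analog memristive circuits for optimization tasks: a comparison, arXiv:2009.00758.
5. C. Nisoli, The concept of spin ice graphs and a field theory for their topological monopoles and charges, arXiv:2009.14433.
6. F. Caravelli, M. Saccone, C. Nisoli, On the degeneracy of spin ice graphs, and its estimate via the Bethe permanent, arXiv:2101.12280.
7. A. Sen, R. Moessner, A topological spin glass in diluted spin ice, arXiv:1405.0668.
8. J. Rehn et al., Random Coulomb antiferromagnets: from diluted spin liquids to Euclidean random matrices, arXiv:1505.01764.
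9. A. Dembo, A. Montanari, S. Sen, Extremal cuts of sparse random graphs, Ann. Probab. 45 (2017).
10. M. Isaev, T. Iyer, B. D. McKay, Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence, arXiv:1908.01309.
11. L. Gurvits, Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications, Inform. Comput. 240, 42–55 (2015).
12. P. Csikvári, Á. Schweitzer, Short survey on stable polynomials, orientations and matchings, arXiv:2006.16847.
13. P. Carmona, Y. Hu, Universality in Sherrington–Kirkpatrick's spin glass model, Ann. Inst. H. Poincaré Probab. Statist. 42 (2006); S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. 34 (2006).
14. A. Basak, S. Mukherjee, Universality of the mean-field for the Potts model, Probab. Theory Relat. Fields 168 (2017).
15. M. Talagrand, The Parisi formula, Ann. of Math. 163, 221–263 (2006); D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).
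16. W.-K. Chen, On the Almeida–Thouless transition line in the Sherrington–Kirkpatrick model with centered Gaussian external field, arXiv:2103.04802.
17. M. Aizenman, J. L. Lebowitz, D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, Commun. Math. Phys. 112 (1987); F. L. Toninelli, About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model, Europhys. Lett. 60 (2002).
18. T. N. Bui, S. Chaudhuri, F. T. Leighton, M. Sipser, Graph bisection algorithms with good average case behavior, Combinatorica 7 (1987).
19. J. Lei, A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015).
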